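# The Dimension Cost of Bounded Curvature in Nash's Embedding Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nash's theorems embed an $n$-manifold isometrically in a dimension that depends only on $n$, but with no control on the curvature of the image. We ask how far the dimension of a well-conditioned manifold $M\subset\mathbb R^D$ can be reduced if the image must also be well-conditioned. For exact isometry, not even one coordinate can be saved: for all $2\le n<D$, no open piece of a generic $C^2$ submanifold of $\mathbb R^D$ has a $C^{1,1}$ isometric immersion into $\mathbb R^{D-1}$. If geodesic distances may change by a factor $1\pm\epsilon$, the worst-case target dimension is polylogarithmic in $1/\epsilon$. For fixed $n$, volume and condition number, $O(\log^3(1/\epsilon))$ dimensions suffice, whatever $D$ is. At least $(\log(1/\epsilon))^{s/(s+2)-o(1)}$ dimensions are necessary, where $s=\lfloor n/2\rfloor$.

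## 1 Introduction

A common model for high-dimensional data is an $n$-manifold $M\subset\mathbb R^D$ with volume $V$ and condition number $1/\tau$. A random projection preserves its distances within $1\pm\epsilon$ in a dimension that does not depend on $D$ but grows like $1/\epsilon^2$ [BW07, Cla07]. Verma [Ver] asked whether any dependence on $\epsilon$ is needed for geodesic distances. He removed it by following a coarse random projection with the spiralling corrections of Nash [Nas54].

The dependence on $\epsilon$ then reappears in the curvature. The spirals in [Ver] have frequency at least of order $\epsilon^{-3}$, so the output no longer satisfies the assumption made about the input. Guarantees stated in terms of the condition number, such as those of [NSW06], deteriorate accordingly. This leaves the following question.

> Can a well-conditioned manifold be mapped almost isometrically onto a *well-conditioned* manifold, in a dimension independent of $D$ and $\epsilon$?

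There are reasons to expect a positive answer. A dimension depending only on $n$ suffices for isometric embeddings of class $C^1$ [Nas54, Kui55]. For sufficiently regular metrics the same holds in $C^{1,\alpha}$ with $\alpha<1$ [Käl78] and in $C^\infty$ [Nas56, Gün89]. Petrunin [Pet24] obtains embeddings of positive reach, in a dimension controlled by $n$ and the volume growth, when derivatives of the curvature are also bounded. Moreover, the first two derivatives of an embedding span at most $n(n+3)/2$ directions at a point, so no pointwise curvature obstruction can force a larger dimension.

### 1.1 Our Contributions

We show that the answer is no, and we determine the dependence on $\epsilon$ up to a polynomial.

- **No exact reduction.** A generic $C^2$ submanifold of $\mathbb R^D$ of dimension $n\ge2$ needs all $D$ coordinates, even locally (Theorem 3). In particular, no single Euclidean space contains $C^2$ isometric copies of all $C^2$ Euclidean surfaces.
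- **A lower bound.** There are smooth spheres of bounded volume and condition number for which every $(1\pm\epsilon)$-isometric image in $\mathbb R^k$ with condition number $K$ has $K^4k^{1+2/s}\ge(\log(1/\epsilon))^{1-o(1)}$ (Theorem 4). The map may be arbitrary.
- **An upper bound.** Dimension $O(\log^3(1/\epsilon))$ suffices, and the condition number can be kept within any fixed factor $1+\theta$ of the original (Theorem 5).

For this problem we know of no earlier lower bound that grows with $1/\epsilon$, and no upper bound independent of $D$ that is subpolynomial in $1/\epsilon$.

The closest earlier negative results concern different obstructions. The lower bounds of Iwen, Tavakoli and Schmidt [ITS21] are based on covering numbers. Cheng [Che26] constructs complete metrics of bounded curvature with no isometric immersion of bounded mean curvature in any dimension, whereas our manifolds come with a well-conditioned embedding. The negative solution of the Lang–Plaut problem [Ope26] rules out bi-Lipschitz dimension reduction for doubling sets. Our smooth examples do admit such a reduction, by random projection.

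Our lower bound uses an idea of Burago and Kleiner [BK98] (see also [McM98]): nested oscillations in the data can force a derivative of any solution to grow from scale to scale. Takáč [Tak25] extended this idea to infinite sums of Jacobians. Here a solution with bounded curvature exists in $\mathbb R^D$, so the growth has to be triggered by the loss of a single coordinate. We achieve this with a rank argument.

## 2 Why Curvature Costs Dimensions: Intuition

Consider a surface $v(x,y)=(x,y,a(x)+b(y))$, where $a$ and $b$ take values in $\mathbb R^m$. By Gauss's theorem, the metric determines
$$v_{xx}\cdot v_{yy}-\|v_{xy}\|^2=a''(x)\cdot b''(y).$$
Viewed as a matrix indexed by $x$ and $y$, this function can have rank $m$.

Let $w$ be an isometric copy of the surface. If $w_{xy}$ is constant, the same function equals $w_{xx}(x)\cdot w_{yy}(y)$ up to a constant, so $w$ also needs $m$ normal directions. With fewer directions, $w_{xy}$ must fluctuate. Its squared norm then exceeds that of its mean by a definite amount somewhere.

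We repeat the pattern at smaller scales, on intervals where $a$ and $b$ have been made affine. The second derivatives of $v$ at different scales have disjoint supports, so they do not accumulate. The gains in $\|w_{xy}\|^2$ do accumulate. The reason is that a large average of a *mixed* derivative persists under small moves in either variable, so it can be followed into the next copy of the pattern.

### 2.1 Embedding with Bounded Curvature: Intuition

For the upper bound we keep the two stages of [Ver], a contraction followed by corrections in fresh coordinates. Accuracy $\epsilon$ involves only $J\approx\log(1/\epsilon)$ length scales. We choose a contraction that preserves inner products of first and second derivatives within $\eta$. By Gauss's theorem, the missing part of the metric is then $\eta$ times a metric of bounded curvature.

Restoring this part one scale at a time adds $O(\eta)$ to the squared curvature at each scale. So we can take $\eta\approx1/J$, and the projection pays for accuracy $1/J$ instead of accuracy $\epsilon$.

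## 3 Preliminaries

Manifolds are compact, connected and without boundary, and $n\ge2$. We write $D_G$ for geodesic distance, measured inside the set under discussion. The metric induced by a map $u$ is $g_u=(\partial_iu\cdot\partial_ju)_{ij}$. Norms of arrays of derivatives are Frobenius norms.

**Definition 1 (reach [Fed59])** *A closed set in Euclidean space has reach at least $\tau$ if every point at distance less than $\tau$ from it has a unique nearest point in it. The condition number is the reciprocal of the reach.*

We use three standard facts.

**(R1)** A $C^1$ submanifold has reach at least $\tau$ if and only if $\operatorname{dist}(q-p,T_pM)\le\|q-p\|^2/2\tau$ for all $p,q\in M$ [Fed59, Theorem 4.18].

**(R2)** In a closed set of reach at least $\tau$, if $\|p-q\|<2\tau$ then $D_G(p,q)\le2\tau\arcsin(\|p-q\|/2\tau)$ [BLW19, Theorem 1]. Consequently, whenever $t=D_G(p,q)$ is finite,
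$$t^2-t^4/\tau^2\le\|p-q\|^2\le t^2.\tag{1}$$

**(R3)** The second fundamental form of a smooth submanifold of reach at least $\tau$ satisfies $\|\mathrm{II}(u,u)\|\le\|u\|^2/\tau$ [NSW06, Proposition 6.1].

**Definition 2 ($(\epsilon,K)$-embedding)** *An $(\epsilon,K)$-embedding of $M$ into $\mathbb R^k$ is a bijection $f$ from $M$ onto a closed subset of $\mathbb R^k$ of reach at least $1/K$ such that, for all $p,q\in M$,*
$$(1-\epsilon)D_G(p,q)\le D_G(f(p),f(q))\le(1+\epsilon)D_G(p,q).$$

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $D$, $k$, $K$ or $\epsilon$. Mollification at scale $\ell$ means convolution with $\phi_\ell=\ell^{-n}\phi(\cdot/\ell)$, where $\phi$ is a fixed smooth even probability density supported in the unit ball.

## 4 The Constructions

The first construction produces the hard instances.

**Inputs.** A smooth immersion $v_0:[-1,1]^n\to\mathbb R^D$ with $D>n$, an amplitude $0<\mu\le1$, and an integer $J\ge4$.

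**Notation.** Put
$$m=D-n,\qquad s=\lfloor n/2\rfloor,\qquad R=\lceil m^{1/s}\rceil,\qquad\sigma=1/J,\qquad\rho=\sigma^3/3.$$
Let $\nu_1,\dots,\nu_m$ be an orthonormal basis of the normal space of $v_0$ at $0$. Write points of $\mathbb R^n$ as $(x,y)\in\mathbb R^s\times\mathbb R^{n-s}$. We call $[0,1]^s$ the $x$-cube and $[0,1]^{n-s}$ the $y$-cube.

All boxes are parallel to the axes. The *core* of a cube is the concentric cube with one third of its side. If $u$ has compact support in the open unit cube and $Z$ is a cube with lowest corner $z$ and side $L$, put $u_Z=L^2u((\cdot-z)/L)$, extended by zero.

**Algorithm 1** Perturbing a Chart

1. *Pattern.* In the $x$-cube choose $m$ boxes with disjoint interiors whose first $s$ sides have length $1/R$. Do the same in the $y$-cube, giving the remaining side length $1$ if $n$ is odd. Let $\beta_i(x)$ and $\beta_i'(y)$ be $R^{-2}$ times a fixed nonzero smooth bump function, rescaled to have compact support inside the $i$th box. Set
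$$a^{(0)}=\sum_i\beta_i\nu_i,\qquad b^{(0)}=\sum_i\beta_i'\nu_i.$$
2. *Flatten.* Tile the $x$-cube by grid cubes of side $\sigma^3$, and the $y$-cube by grid cubes of side $\sigma^2$. On each grid cube replace $a^{(0)}$ by $(1-\chi)a^{(0)}+\chi T$. Here $T$ is its affine Taylor polynomial at the center, and $\chi$ is a rescaled fixed cutoff that is supported inside the cube and equals $1$ on its core. Call the result $a^{(1)}$. Define $b^{(1)}$ in the same way.
3. *Nest.* Let $\mathcal X$ be the set of cores of the $x$-grid. Let $\mathcal Y$ be the set of cubes of side $\rho$ obtained by subdividing the cores of the $y$-grid. Define
$$a^{(t+1)}=a^{(1)}+\sum_{X\in\mathcal X}a^{(t)}_X,\qquad b^{(t+1)}=b^{(1)}+\sum_{Y\in\mathcal Y}b^{(t)}_Y.$$
4. Let $\varphi(x,y)$ be $a^{(J)}(x)+b^{(J)}(y)$ times a fixed cutoff that equals $1$ on $[0,1]^n$ and is supported in $[-2,2]^n$. **Return** $v=v_0+\mu\sigma^2\varphi(\cdot/\sigma)$.

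The second construction produces the embedding.

**Inputs.** A smooth manifold $M\subset\mathbb R^D$, rescaled to have reach at least $1$, its volume $V$, and parameters $\epsilon,\theta$.

**Notation.** Let $r=r(n,\theta)>0$ be small. Constants $C_r$ depend only on $n$ and $r$. With sufficiently large such constants, put
$$J=\lceil\log_4(C_r/\epsilon)\rceil,\qquad\ell=4^{-J},\qquad\eta=r^6/J,\qquad d=\Big\lceil C_r\,\eta^{-2}\log\frac{2+V}{\ell}\Big\rceil.$$
Choose a maximal set $\{p_i\}\subset M$ with mutual Euclidean distances at least $r$. Let $\pi_i(q)$ be the orthogonal projection of $q-p_i$ onto $T_{p_i}M$, and let $\psi_i$ be the local inverse of $\pi_i|_M$. Take rescaled fixed radial bumps that equal $1$ on $B(p_i,r)$ and are supported in $B(p_i,2r)$. Normalize them to a partition of unity $\{\lambda_i\}$ on $M$.

**Algorithm 2** Embedding with Bounded Curvature

1. *Smooth.* Set $S=\sum_i\lambda_i\,(\psi_i^\ell\circ\pi_i)$, where $\psi_i^\ell$ is the mollification of $\psi_i$ at scale $\ell$.
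2. *Contract.* Draw a $d\times D$ matrix $G$ with independent $N(0,1/d)$ entries. Set $\Phi=\sqrt{1-\eta}\,GS$.
3. *Correct.* Set $h=(g_S-g_\Phi)/\eta$. Let $\Psi$ be the map that Lemma 13 below constructs for $h$ and $J$.
4. **Return** $F=(\Phi,\sqrt\eta\,\Psi)$.

### 4.1 Main Results

**Theorem 3** *Let $2\le n<D$ and let $\mathcal M$ be a smooth $n$-manifold. The space of $C^2$ immersions $\mathcal M\to\mathbb R^D$, with the $C^2$ topology, contains a dense $G_\delta$ set of maps $v$ with the following properties.*

*i. No nonempty open subset of $(\mathcal M,g_v)$ has a $C^{1,1}$ isometric immersion into $\mathbb R^{D-1}$.*

*ii. If $v$ is an embedding, then $v(\mathcal M)$ has no $(0,K)$-embedding into $\mathbb R^{D-1}$ for any $K$.*

**Theorem 4** *Let $n\ge2$ and $s=\lfloor n/2\rfloor$. There are $c,C>0$, depending only on $n$, such that the following holds. For every $k\ge n$ and $0<\epsilon<c$ there is a smooth $n$-sphere $M\subset\mathbb R^{2k}$, of reach at least $1/2$ and volume at most $C$, for which every $(\epsilon,K)$-embedding into $\mathbb R^k$ with $K\ge1$ satisfies*
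$$K^4\,k^{1+2/s}\ \ge\ c\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

**Theorem 5** *Let $M\subset\mathbb R^D$ be a smooth $n$-manifold with volume $V$ and reach at least $\tau$. Let $0<\epsilon\le1/2$ and $0<\theta\le1$. With probability at least $9/10$, Algorithm 2 yields, after undoing the rescaling, a smooth $(\epsilon,(1+\theta)/\tau)$-embedding of $M$ into $\mathbb R^k$ with*
$$k\le C(n,\theta)\,\log^2\frac1\epsilon\,\log\frac{2+V/\tau^n}{\epsilon}.$$

**Remark 1** Fix $K>2$ and consider the smooth manifolds that satisfy the reach and volume bounds of Theorem 4. The least $k$ for which all of them have $(\epsilon,K)$-embeddings into $\mathbb R^k$ lies between $(\log(1/\epsilon))^{s/(s+2)-o(1)}$ and $O(\log^3(1/\epsilon))$. If instead $k$ is held fixed, as in [Ver], the worst-case condition number of the output is at least $(\log(1/\epsilon))^{1/4-o(1)}$.

## 5 Proof

Section 5.1 shows that the metric produced by Algorithm 1 cannot be approximated well by a map into fewer dimensions with bounded second derivatives. Section 5.2 deduces Theorems 3 and 4. Sections 5.3–5.5 analyze Algorithm 2 and prove Theorem 5. The supporting lemmas are proved in the Appendix.

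### 5.1 Effects of the Perturbation

Call $[0,\sigma]^n$ the cube of *level* $0$. The *children* of a cube $P+[0,L]^n$ of level $t$ are the cubes $P+L(X\times Y)$ with $X\in\mathcal X$ and $Y\in\mathcal Y$. They have level $t+1$. Thus a cube of level $t$ has side $\sigma\rho^t$.

**Lemma 6** *There is $C=C(n)$ such that:*

*(a) For all $t\ge1$, $\|a^{(t)}\|_{C^2}\le C$ and $\|a^{(t)}-a^{(0)}\|_\infty\le C\sigma$. The same holds for $b^{(t)}$.*

*(b) $\|v-v_0\|_{C^2}\le C\mu$ and $\|\partial(v-v_0)\|_\infty\le C\sigma$.*

*(c) If $P+[0,L]^n$ has level $t<J$, then for $\xi=(x,y)\in[0,1]^n$,*
$$(\partial^2v)(P+L\xi)=(\partial^2v_0)(P+L\xi)+\mu\,\partial^2\big(a^{(J-t)}(x)+b^{(J-t)}(y)\big).$$

Fix $\Lambda$ such that the derivatives of $v_0$ of orders one to three are bounded by $\Lambda$, and $g_{v_0}\ge I/\Lambda$. Constants in this subsection and in the proofs of its lemmas depend only on $n$ and $\Lambda$.

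**Proposition 7** *There is $C_0=C_0(n,\Lambda)$ with the following property. Let $K\ge1$ and $n\le k<D$, and suppose that*
$$J\ge C_0\,\frac{(K/\mu)^4\,m^{2+2/s}}{D-k}.\tag{2}$$
*Then no smooth map $w:[0,\sigma]^n\to\mathbb R^k$ satisfies*
$$\|\partial^2w\|_\infty\le K,\qquad\|g_w-g_v\|_\infty\le J^{-10J}.\tag{3}$$

Suppose that (2) holds and that $w$ satisfies (3). Fix a cube $Q=P+[0,L]^n$ of level $t<J$ and put $\hat w(\xi)=L^{-2}w(P+L\xi)$. This rescaling preserves second derivatives. For a box $Z\subset[0,1]^n$, let $\langle Z\rangle$ be the mean over $Z$ of the array of mixed derivatives $\partial_x\partial_y\hat w$.

On $Q'=[\sigma,1-\sigma]^n$, let $\bar w(\xi)$ be the mean of $\hat w$ over the cube of side $\sigma$ centered at $\xi$. Put $B=\partial_x\partial_y\bar w$. Let $B_0$ be the mean of $B$ over $Q'$, and let $\operatorname{Var}B$ be the mean of $\|B-B_0\|^2$.

The first lemma says that a shortage of dimensions makes $B$ fluctuate.

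**Lemma 8** *If $C_0$ is large enough, then*
$$\operatorname{Var}B\ge c\,\frac{\mu^4(D-k)}{K^2m^{2+2/s}},$$
*where $c$ does not depend on $C_0$.*

The second says that a large value of $B$ is inherited by a child.

**Lemma 9** *For every cube $Z\subset[0,1]^n$ of side $\sigma$ there are $X\in\mathcal X$ and $Y\in\mathcal Y$ with $\|\langle X\times Y\rangle\|\ge\|\langle Z\rangle\|-CK\sigma$.*

**Proof of Proposition 7:** Let $\mathcal E(Q)$ be the squared norm of the mean of $\partial_x\partial_yw$ over $Q$. Then $0\le\mathcal E(Q)\le K^2$.

The array $B_0$ is the integral of $\partial_x\partial_y\hat w$ against a density on $[0,1]^n$ that is within $C\sigma$ of the constant $1$ in $L^1$. Hence $\|B_0\|^2\ge\mathcal E(Q)-CK^2\sigma$.

The mean of $\|B\|^2$ is $\|B_0\|^2+\operatorname{Var}B$. So some cube $Z$ of side $\sigma$ has $\|\langle Z\rangle\|^2$ at least this large. By Lemma 8 and (2), $\operatorname{Var}B\ge cC_0K^2\sigma$. Lemma 9 now gives a child $Q^+$ of $Q$ with
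$$\mathcal E(Q^+)\ge\mathcal E(Q)+(cC_0-C)K^2\sigma\ge\mathcal E(Q)+2K^2/J,$$
provided $C_0$ is large. Starting at level $0$ and repeating $J$ times gives a cube with $\mathcal E\ge2K^2$, a contradiction. ∎

### 5.2 From Metrics to Geodesic Distances

An $(\epsilon,K)$-embedding need not be differentiable. However, it behaves like a map with second derivatives $O(K)$ at scales above $\sqrt\epsilon$.

**Lemma 10** *Let $M$ have reach at least $1/\Lambda$, and let $v:[-1,1]^n\to M$ be a $C^2$ map whose first and second derivatives are bounded by $\Lambda$. Let $f$ be an $(\epsilon,K)$-embedding of $M$ with $K\ge1$. Suppose $0<\ell\le1/(4K)$ and $\epsilon\le\ell^2$. Then the mollification $w$ of $f\circ v$ at scale $\ell$ satisfies*
$$\|\partial^2w\|\le CK,\qquad\|g_w-g_v\|\le CK\ell$$
*on $[-1/4,1/4]^n$, where $C=C(n,\Lambda)$.*

**Proof of Theorem 3:** Choose countably many smooth charts $\kappa:[-1,1]^n\to\mathcal M$ such that every nonempty open set contains the image of one of them. For such a chart and an integer $K\ge1$, let $\mathcal O_{\kappa,K}$ be the set of $C^2$ immersions $v$ for which
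$$\inf_w\|g_w-g_{v\circ\kappa}\|_\infty>0.$$
The infimum is over smooth maps $w:[-1/4,1/4]^n\to\mathbb R^{D-1}$ with $\|\partial^2w\|_\infty\le K$, and the norm is taken on that cube.

This set is open. To see that it is dense, take any smooth immersion and apply Algorithm 1 in the chart $\kappa$. Choose $\mu$ as small as desired, and then choose $J$ to satisfy (2) with $k=D-1$. The perturbation is supported inside the chart, and it has $C^2$ norm at most $C\mu$ there by Lemma 6. The result lies in $\mathcal O_{\kappa,K}$ by Proposition 7.

Immersions form an open subset of a Banach space, so the intersection of all the $\mathcal O_{\kappa,K}$ is a dense $G_\delta$. Let $v$ belong to it. If (i) failed, mollifications of the $C^{1,1}$ immersion would make the infimum zero for some $\kappa$ and $K$. If (ii) failed, Lemma 10 with $\epsilon=0$ and $\ell\to0$ would do the same. ∎

**Proof of Theorem 4:** Let $v_0$ be a fixed chart of the unit sphere $S^n\subset\mathbb R^{n+1}\subset\mathbb R^{2k}$. Apply Algorithm 1 with a small $\mu=\mu(n)$ and
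$$J=\Big\lfloor\frac{\log(1/\epsilon)}{30\log\log(1/\epsilon)}\Big\rfloor.$$
Then $\epsilon\le J^{-30J}$, and $J$ is as large as we wish when $\epsilon$ is small.

By Lemma 6, the perturbed sphere is $M=H(S^n)$, where $H:\mathbb R^{n+1}\to\mathbb R^{2k}$ differs from the inclusion by a map of $C^2$ norm at most $C\mu$. Let $p,q\in S^n$, and let $u$ be the projection of $q-p$ onto $T_pS^n$. Taylor's formula gives
$$\|H(q)-H(p)-\partial H(p)u\|\le\tfrac12(1+C\mu)\|q-p\|^2,\qquad\|H(q)-H(p)\|\ge(1-C\mu)\|q-p\|.$$
So for small $\mu$, $M$ is embedded, has bounded volume, and has reach at least $1/2$ by (R1).

Suppose $M$ has an $(\epsilon,K)$-embedding into $\mathbb R^k$ with $K^4k^{1+2/s}\le c'J$, where $c'=c'(n)\le1$ is small. Then $K\le J$, and Lemma 10 applies with $\ell=J^{-15J}$. It gives a map $w$ with $\|\partial^2w\|\le CK$ and $\|g_w-g_v\|\le J^{-10J}$. Since $m\le2k$ and $D-k=k$, condition (2) holds with $CK$ in place of $K$. This contradicts Proposition 7. ∎

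**Remark 2** Smooth immersions with finite-dimensional range are dense among the $C^2$ immersions $\mathcal M\to\ell_2$. So the proof of Theorem 3 also shows that no open piece of a generic $C^2$ submanifold of Hilbert space has a $C^{1,1}$ isometric immersion into any $\mathbb R^k$.

### 5.3 Effects of Applying $\Phi$

We now use the notation of Algorithm 2. Let $\iota$ be the inclusion of $M$, let $g=g_\iota$, and let $\nabla$ be its Levi-Civita connection. Constants $C$ depend only on $n$. We choose the constant in the definition of $J$ so that every term $C_r\ell$ below is at most $\min(r^2,\epsilon)$.

Let $\mathcal T\subset\mathbb R^D$ consist of:

- the vectors $\nabla S(u)$ and $\nabla^2S(u,u')$, for tangent vectors $u,u'$ of length at most $1$ at any point of $M$;
- the vectors $(S(q)-S(p))/\|q-p\|$, for $p,q\in M$ with $\|q-p\|\ge r$.

Write $\Gamma(\mathcal T)=\mathbb E\sup_{z\in\mathcal T}|\mathbf g\cdot z|$, where $\mathbf g$ is a standard Gaussian vector. The purpose of the smoothing step is to make this quantity small. Smoothing with little loss of reach is also studied in [DLW24].

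**Lemma 11** *(a) $\|S-\iota\|+\|\nabla S-\nabla\iota\|\le C_r\ell$, and $\|\nabla^2S(u,u)\|\le1+Cr$ for unit vectors $u$.*

*(b) The vectors in $\mathcal T$ have norm at most $C$, and $\Gamma(\mathcal T)\le C_r\sqrt{\log((2+V)/\ell)}$.*

**Lemma 12** *With probability at least $9/10$,*
$$|Gz\cdot Gz'-z\cdot z'|\le\eta/10\qquad\text{for all }z,z'\in\mathcal T.\tag{4}$$
*In that case $g/2\le h\le2g$. Moreover, the curvature tensor of $h$ and the difference of the Levi-Civita connections of $h$ and $g$ are bounded by $C$.*

### 5.4 Effects of Applying $\Psi$

The next lemma realizes a metric of bounded curvature to accuracy $4^{-J}$ with second derivatives of size only $\sqrt J$. Treating a rough metric one scale at a time goes back to Källén [Käl78]. We separate the scales by Ricci flow, whose use as a smoothing operator is due to [BMR84].

**Lemma 13** *Let $h$ be a smooth metric on $M$ with $\|\mathrm{Rm}\|\le\Lambda$, whose balls of radius $t\le1$ have volume at least $t^n/\Lambda$. For every integer $J\ge1$ there is a smooth map $\Psi$ from $M$ into a Euclidean space of dimension at most $CJ$ such that*
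$$\|g_\Psi-h\|\le C4^{-J},\qquad\|\Psi\|+\|\nabla\Psi\|\le C,\qquad\|\nabla^2\Psi\|\le C\sqrt J.$$
*Here norms and derivatives refer to $h$, and $C=C(n,\Lambda)$.*

Balls of radius $t\le1$ in $(M,g)$ have volume at least $ct^n$ (Appendix A.5). So when (4) holds, Lemma 13 applies to our $h$ with $\Lambda=\Lambda(n)$. By Lemma 12, its estimates also hold with respect to $g$.

### 5.5 Preservation of Geodesics and Reach

**Proof of Theorem 5:** Assume (4). The target dimension is at most $d+CJ$, which satisfies the stated bound. The induced metric is
$$g_F=g_\Phi+\eta g_\Psi=g_S+\eta(g_\Psi-h).$$
Hence $\|g_F-g\|\le C_r\ell\le\epsilon$, and $F$ changes the length of every curve by a factor within $1\pm\epsilon$. It remains to prove that $F$ is injective and to bound the reach of its image.

For a unit tangent vector $u$, Lemmas 11 and 13 and (4) give
$$\|\nabla^2F(u,u)\|^2\le(1+Cr)^2+\eta+C\eta J\le1+Cr.$$
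Take distinct $p,q\in M$ and put $L=\|q-p\|$.

*Case $L<r$.* By (R2), $t=D_G(p,q)\le2r$. Let $u$ be the initial unit vector of a shortest geodesic from $p$ to $q$. Taylor's formula along this geodesic gives
$$\|F(q)-F(p)-t\nabla F(u)\|\le\tfrac12(1+Cr)t^2,$$
and therefore $\|F(q)-F(p)\|\ge(1-Cr)t$.

*Case $L\ge r$.* Let $u$ be the projection of $(q-p)/L$ onto $T_pM$. Put $z=(S(q)-S(p))/L$ and $z'=\nabla S(u)$. Both lie in $\mathcal T$. By (R1) and Lemma 11, $\|z-z'\|\le L/2+C_r\ell$. By (4), $\|G(z-z')\|\le\|z-z'\|+\sqrt\eta$. Also $\|\Psi(q)-\Psi(p)-L\nabla\Psi(u)\|\le CL/r$. Since $\sqrt\eta\le r^3$,
$$\|F(q)-F(p)-L\nabla F(u)\|\le L\,(L/2+Cr^2)\le\tfrac12(1+Cr)L^2.$$
Moreover, $\|F(q)-F(p)\|\ge\sqrt{1-\eta}\,L\|Gz\|\ge(1-Cr)L$.

In both cases $F(p)\ne F(q)$, so $F$ is an embedding. In both cases the distance from $F(q)-F(p)$ to the tangent space at $F(p)$ is at most $\frac12(1+Cr)\|F(q)-F(p)\|^2$. Choose $r$ so that $Cr\le\theta$ and apply (R1). ∎

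## 6 Conclusion

Removing $\epsilon$ from the target dimension, as [Ver] does, necessarily makes the condition number unbounded in the worst case. With a bounded condition number, exact dimension reduction is generically impossible, and approximate reduction costs a power of $\log(1/\epsilon)$.

Two questions remain. We have not determined the power, which lies between $s/(s+2)$ and $3$. Also, Algorithm 2 works with the manifold itself, and we have not analyzed an implementation from finite samples. The lower bounds hold for every method, whatever access it has to the manifold.

## A Appendix

### A.1 Proof of Lemma 6

The $\beta_i$ have disjoint supports and bounded second derivatives, so $\|\partial^2a^{(0)}\|\le C$. On a grid cube of side $L$, Taylor's formula gives $\|\partial^j(a^{(0)}-T)\|\le CL^{2-j}$ for $j\le2$, while $\|\partial^j\chi\|\le CL^{-j}$. Hence $\|\partial^2a^{(1)}\|\le C$ and $\|a^{(1)}-a^{(0)}\|\le C\sigma$.

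The function $a^{(1)}$ is smooth, has compact support in the open unit cube, and is affine on each $X\in\mathcal X$. So $\partial^2a^{(t+1)}$ equals $\partial^2a^{(t)}_X$ on each $X$, and equals $\partial^2a^{(1)}$ elsewhere. By induction, $\|\partial^2a^{(t)}\|_\infty\le\|\partial^2a^{(1)}\|_\infty$. Compact support then bounds the full $C^2$ norm. It follows that $\|a^{(t+1)}-a^{(1)}\|_\infty\le C\rho^2$.

The same argument applies to $b^{(t)}$, which proves (a). Part (b) follows by scaling. Part (c) follows by applying the description of $\partial^2a^{(t+1)}$ on $X$, and of $\partial^2b^{(t+1)}$ on $Y$, once for each level. ∎

### A.2 Proof of Lemma 8

For maps in this proof, the subscripts $1$ and $2$ denote $\partial/\partial x_1$ and $\partial/\partial y_1$. The subscript $l$ denotes any of the $n$ coordinate derivatives. Define
$$[u,u']=\tfrac12(u_{11}\cdot u'_{22}+u_{22}\cdot u'_{11})-u_{12}\cdot u'_{12}.$$
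The product rule gives three identities:
$$[u,u]=\partial_{12}(u_1\cdot u_2)-\tfrac12\partial_{22}\|u_1\|^2-\tfrac12\partial_{11}\|u_2\|^2,\tag{5}$$
$$u_{11}\cdot u_l=\partial_1(u_1\cdot u_l)-\tfrac12\partial_l\|u_1\|^2,\tag{6}$$
$$2[u,u']=\partial_1(u_{22}\cdot u'_1-u_{12}\cdot u'_2)+\partial_2(u_{11}\cdot u'_2-u_{12}\cdot u'_1).$$
Since $[u,u]-[u',u']=[u+u',u-u']$, the last identity shows that, for every compactly supported test function $Z$,
$$\Big|\int Z\,([u,u]-[u',u'])\Big|\le C\,\|\partial^2(u+u')\|_\infty\int\|\partial Z\|\,\|\partial(u-u')\|.\tag{7}$$

**Test functions.** Put
$$\zeta_i=\frac{\partial_{11}\beta_i}{\int(\partial_{11}\beta_i)^2},\qquad\zeta_j'=\frac{\partial_{22}\beta_j'}{\int(\partial_{22}\beta_j')^2},\qquad Z_{ij}(x,y)=\zeta_i(x)\zeta_j'(y).$$
The $\zeta_i$ and $\zeta_j'$ have integral zero. Their derivatives of order $e\le2$ are bounded by $CmR^e$, and their supports have volume at most $1/m$. Hence the $Z_{ij}$, whose supports are disjoint, satisfy
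$$\|\partial^eZ_{ij}\|_{L^1}\le CR^e,\qquad\|\partial Z_{ij}\|_{L^2}\le CRm.$$

We have $R\le2m^{1/s}$ and $D-k\le m$. So (2) implies $R^2\sigma\le4/C_0$. The supports of the test functions lie at distance at least $c/R$ from the boundary of the unit cube, so they are inside $Q'$ when $C_0$ is large.

Write $a=a^{(J-t)}$ and $b=b^{(J-t)}$. Lemma 6(a) and two integrations by parts give
$$\int\zeta_i\,a_{11}=\nu_i+O(R^2\sigma),\qquad\int\zeta_j'\,b_{22}=\nu_j+O(R^2\sigma).\tag{8}$$

**Step 1: the metric determines a matrix of full rank.** Let $\hat v(\xi)=L^{-2}v(P+L\xi)$ and $A=\partial^2v_0(0)$. By Lemma 6(c),
$$\hat v_{11}=A_{11}+\mu a_{11}(x)+O(\sigma),\qquad\hat v_{22}=A_{22}+\mu b_{22}(y)+O(\sigma),\qquad\hat v_{12}=A_{12}+O(\sigma).\tag{9}$$
Since $\zeta_i$ and $\zeta'_j$ have integral zero, (8) gives
$$\int Z_{ij}[\hat v,\hat v]=\mu^2\delta_{ij}+O(R^2\sigma).$$
We have $L\ge J^{-4J-1}$, so (3) implies
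$$\|g_{\hat w}-g_{\hat v}\|\le L^{-2}J^{-10J}\le\sigma.\tag{10}$$
By (5) and integration by parts, replacing $\hat v$ by $\hat w$ changes the integral by $O(R^2\sigma)$. Next, $\|\partial(\hat w-\bar w)\|\le CK\sigma$ and $\|\partial^2\bar w\|\le K$. Thus (7) yields
$$\int Z_{ij}[\bar w,\bar w]=\mu^2\delta_{ij}+O(K^2R^2\sigma).\tag{11}$$

**Step 2: small variance makes this matrix factor.** Fix smooth probability densities $\omega(x)$ and $\omega'(y)$ supported in the cores of the $x$-cube and the $y$-cube. Regard $B_0$ as an $\mathbb R^k$-valued bilinear function of $(x,y)$, and put $w^\circ=\bar w-B_0(x,y)$. Define
$$\tilde a(x)=\int w^\circ\omega'\,dy,\qquad\tilde b(y)=\int w^\circ\omega\,dx,\qquad u=\tilde a(x)+\tilde b(y)+B_0(x,y).$$
Then $\|\partial^2u\|\le CK$, and
$$\partial_x(\bar w-u)=\partial_xw^\circ-\int\partial_xw^\circ\,\omega'\,dy,\qquad\partial_y\partial_xw^\circ=B-B_0.$$
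Apply the Poincaré inequality in $y$ for each fixed $x$, and argue symmetrically for $\partial_y(\bar w-u)$. This gives
$$\int_{Q'}\|\partial(\bar w-u)\|^2\le C\operatorname{Var}B.$$

Put $\alpha_i=\int\zeta_i\,\tilde a_{11}$ and $\alpha_j'=\int\zeta_j'\,\tilde b_{22}$. These are vectors in $\mathbb R^k$ of norm at most $CK$. Since $u_{12}$ is constant, $\int Z_{ij}[u,u]=\alpha_i\cdot\alpha_j'$. By (7), the Cauchy–Schwarz inequality and the disjointness of supports,
$$\sum_{i,j}\Big(\int Z_{ij}[\bar w,\bar w]-\alpha_i\cdot\alpha_j'\Big)^2\le CK^2R^2m^2\operatorname{Var}B.\tag{12}$$

**Step 3: the factors are almost normal.** Put $W_i=\zeta_i(x)\omega'(y)$. One integration by parts gives
$$\alpha_i=\int W_i\,\bar w_{11}=\int W_i\,\hat w_{11}+O(KR\sigma).$$
By (6), (10) and $L\le1$,
$$\int W_i\,\hat w_{11}\cdot L\hat w_l=\int W_i\,\hat v_{11}\cdot L\hat v_l+O(R\sigma).$$
Since $Q\subset[0,\sigma]^n$, we have $L\hat w_l=w_l(0)+O(K\sigma)$. By Lemma 6(b), $L\hat v_l=\partial_lv_0(0)+O(\sigma)$. Also $g_w(0)=g_{v_0}(0)+O(\sigma)$, so the $n$ vectors $w_l(0)$ are bounded and their Gram matrix has a bounded inverse. Using (8) and (9), we obtain
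$$\alpha_i\cdot w_l(0)=\mu\,\nu_i\cdot\partial_lv_0(0)+O(K^2R^2\sigma)=O(K^2R^2\sigma).$$
Let $\alpha_i^\perp$ be the projection of $\alpha_i$ onto the orthogonal complement of the $w_l(0)$. Then
$$\alpha_i^\perp\cdot\alpha_j'=\alpha_i\cdot\alpha_j'+O(K^3R^2\sigma).\tag{13}$$

**Step 4: comparing ranks.** The $m\times m$ matrix $(\alpha_i^\perp\cdot\alpha_j')$ has rank at most $k-n$. Its kernel has dimension at least $m-(k-n)=D-k$, so its Frobenius distance from $\mu^2I$ is at least $\mu^2\sqrt{D-k}$. Combining (11), (12) and (13),
$$\mu^2\sqrt{D-k}\le CKRm\sqrt{\operatorname{Var}B}+CK^3R^2m\sigma.$$
By (2), the last term is at most $C\mu^2/C_0$. For large $C_0$ this is at most half of the left side. Squaring and using $R\le2m^{1/s}$ proves the lemma. ∎

### A.3 Proof of Lemma 9

Let $X'$ be a cube of side $L'$ in the $x$-cube. Consider the mean of $\partial_x\partial_y\hat w(\cdot,y)$ over $X'$ as a function of $y$. Integrating the $x$-derivative expresses each entry as $1/L'$ times a difference of means of $\partial_y\hat w$ over two opposite faces. So this function of $y$ is $CK/L'$-Lipschitz. The same holds with $x$ and $y$ exchanged.

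Write $Z=X_1\times Y_1$. We shrink this box in five steps, each of which decreases $\|\langle\cdot\rangle\|$ by at most $CK\sigma$.

1. The $y$-grid cubes contained in $Y_1$ cover all but a fraction $C\sigma$ of it. By the triangle inequality, we can replace $Y_1$ by one of them, $Y_2$.
2. Replace $Y_2$ by its core $Y_3$. The Lipschitz bound with $X'=X_1$ shows that this costs at most $(CK/\sigma)\sigma^2$.
3. As in the first step, replace $X_1$ by an $x$-grid cube $X_2\subset X_1$.
4. Replace $X_2$ by its core $X\in\mathcal X$. Since $Y_3$ has side $\sigma^2/3$, this costs at most $(CK/\sigma^2)\sigma^3$.
5. The cube $Y_3$ is tiled by members of $\mathcal Y$. By the triangle inequality, we can replace it by one of them at no cost. ∎

### A.4 Proof of Lemma 10

Put $u=f\circ v$. For $\xi,\xi'\in[-1,1]^n$ at distance $t$, we have $D_G(v(\xi),v(\xi'))\le\Lambda t$. Applying (1) in $M$ and in $f(M)$ gives
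$$\big|\,\|u(\xi)-u(\xi')\|^2-\|v(\xi)-v(\xi')\|^2\,\big|\le C(\epsilon t^2+K^2t^4).\tag{14}$$
In particular $u$ is continuous.

Write $\Delta_zu(\xi)=u(\xi+z)+u(\xi-z)-2u(\xi)$. By the parallelogram law,
$$\|\Delta_zu(\xi)\|^2=2\|u(\xi+z)-u(\xi)\|^2+2\|u(\xi-z)-u(\xi)\|^2-\|u(\xi+z)-u(\xi-z)\|^2.$$
Compare this with the same identity for $v$. For $\xi\in[-1/2,1/2]^n$ and $\|z\|\le\ell$, (14) gives $\|\Delta_zu(\xi)\|\le CK\ell^2$.

Both $\phi_\ell$ and $\partial^2\phi_\ell$ are even, and the latter has integral zero. Therefore
$$w-u=\tfrac12\int\phi_\ell(z)\,\Delta_zu\,dz,\qquad\partial^2w=\tfrac12\int\partial^2\phi_\ell(z)\,\Delta_zu\,dz.$$
So $\|w-u\|\le CK\ell^2$ and $\|\partial^2w\|\le CK$ on $[-1/2,1/2]^n$.

For $\xi\in[-1/4,1/4]^n$ and a unit vector $e$, it follows that
$$\partial w(\xi)e=\frac{u(\xi+\ell e)-u(\xi)}{\ell}+O(K\ell).$$
By (14) and $K\ell\le1$, the squared norm of the quotient is $\|\partial v(\xi)e\|^2+O(K\ell)$. Hence $\|g_w-g_v\|\le CK\ell$. ∎

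### A.5 Proof of Lemma 11

**The charts.** By (R2) and (R3), the tangent spaces over $M\cap B(p_i,10r)$ are within angle $Cr$ of $T_{p_i}M$. By (R1), so are the chords of this set. Hence $\pi_i$ is a diffeomorphism from this set onto its image, and $\psi_i$ stretches vectors by at most $1+Cr$. The image contains the ball of radius $5r$ [NSW06, proof of Lemma 5.3].

The same reasoning applies at any center and any radius $t$ below an absolute constant. So $M\cap B(p,t)$ has volume comparable to $t^n$. By (R2), geodesic balls of radius $t\le1$ have volume at least $ct^n$. By packing, there are at most $C_rV$ centers $p_i$, and the balls $B(p_i,2r)$ have overlap at most $C$ on $M$. Together with (R3), this gives $\|\nabla\lambda_i\|+\|\nabla^2\lambda_i\|\le C_r$.

The Hessian $\nabla^2\pi_i$ is the projection of $\mathrm{II}$ onto $T_{p_i}M$, so $\|\nabla^2\pi_i\|\le Cr$. For any smooth $\psi$,
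$$\nabla^2(\psi\circ\pi_i)=\partial^2\psi(\nabla\pi_i,\nabla\pi_i)+\partial\psi\,\nabla^2\pi_i.\tag{15}$$
For $\psi=\psi_i$ the left side is $\mathrm{II}$. It follows that $\|\partial^2\psi_i(e,e)\|\le1+Cr$ for unit vectors $e$. On the ball of radius $4r$, the mollification $\psi_i^\ell$ satisfies the same bound, and $\|\partial^3\psi_i^\ell\|\le C/\ell$.

**Part (a).** Put $E_i=\psi_i^\ell\circ\pi_i-\iota$. On the support of $\lambda_i$ we have $\|E_i\|+\|\nabla E_i\|\le C\ell$. Since $S-\iota=\sum\lambda_iE_i$, the first estimate follows.

The derivatives of $\sum\lambda_i$ vanish, so
$$\nabla^2S(u,u)=\sum_i\lambda_i\nabla^2(\psi_i^\ell\circ\pi_i)(u,u)+2\sum_i\nabla\lambda_i(u)\nabla E_i(u)+\sum_i\nabla^2\lambda_i(u,u)E_i.$$
By (15), the first sum has norm at most $1+Cr$. The other two have norm at most $C_r\ell\le r^2$.

**Part (b).** The bound on norms follows from (a). Let $\mathcal T_0$ consist of the first and second partial derivatives of the $\psi_i^\ell$ at points $\xi$, together with the vectors
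$$\frac{\psi_i^\ell(\xi)-\psi_j^\ell(\xi')}{1+\|p_i-p_j\|},$$
where $\|\xi\|,\|\xi'\|\le2r$. This set is bounded by $C$. It is a union of at most $C_r(2+V)^2$ images of subsets of the unit ball of $\mathbb R^{2n}$ under $C/\ell$-Lipschitz maps. For $t\le1$, it can therefore be covered by $C_r(2+V)^2(C/\ell t)^{2n}$ balls of radius $t$. Dudley's inequality [Vsh18, Theorem 8.1.3] gives
$$\Gamma(\mathcal T_0)\le C_r\sqrt{\log((2+V)/\ell)}.$$

It remains to write each vector of $\mathcal T$ as a linear combination of vectors of $\mathcal T_0$ whose coefficients have absolute sum at most $C_r$.

For derivatives of $S$ at a point $p$, use the product rule and (15). In the terms where all derivatives fall on $\lambda_i$, subtract $\psi_j^\ell(\pi_j(p))$ for one fixed $j$ with $\lambda_j(p)>0$. This does not change the sum.

For chords, use
$$S(q)-S(p)=\sum_{i,j}\lambda_i(q)\lambda_j(p)\big(\psi_i^\ell(\pi_i(q))-\psi_j^\ell(\pi_j(p))\big).$$
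When $\|q-p\|\ge r$, every nonzero term has $1+\|p_i-p_j\|\le C_r\|q-p\|$. ∎

### A.6 Proof of Lemma 12

The matrix deviation inequality [Vsh18, Theorem 9.1.1] states that, for every bounded $U\subset\mathbb R^D$,
$$\mathbb E\sup_{z\in U}\big|\|Gz\|-\|z\|\big|\le C\,\Gamma(U)/\sqrt d.$$
Apply it to $U=(\mathcal T+\mathcal T)\cup(\mathcal T-\mathcal T)$. Lemma 11, Markov's inequality and polarization give (4).

Define a symmetric bilinear form on $\mathbb R^D$ by
$$\mathcal B(z,z')=\eta^{-1}\big(z\cdot z'-(1-\eta)Gz\cdot Gz'\big).$$
By (4), $|\mathcal B(z,z')-z\cdot z'|\le1/10$ on $\mathcal T\times\mathcal T$. Since $h=\mathcal B(\nabla S,\nabla S)$, Lemma 11(a) gives $g/2\le h\le2g$.

Take $g$-normal coordinates at a point. At that point the partial derivatives $S_i$ and $S_{ij}$ lie in $\mathcal T$. So
$$\partial_lh_{ij}=\mathcal B(S_{il},S_j)+\mathcal B(S_i,S_{jl})$$
is bounded there, and so are the Christoffel symbols of $h$. This bounds the difference of the connections.

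Second derivatives of $h$ enter its curvature tensor only through the expressions
$$\tfrac12\big(\partial_{jk}h_{il}+\partial_{il}h_{jk}-\partial_{ik}h_{jl}-\partial_{jl}h_{ik}\big)=\mathcal B(S_{ik},S_{jl})-\mathcal B(S_{il},S_{jk}).$$
The third derivatives of $S$ cancel, and the right side is bounded. The remaining terms of the curvature tensor are quadratic in the Christoffel symbols. ∎

### A.7 Proof of Lemma 13

We first need a uniform version of Nash's smooth theorem. It is essentially [Pet24, §13]. We include the argument, which follows [Nas56], to make the dependence of the constants explicit.

**Lemma 14** *Let $\hat h$ and $\gamma$ be smooth metrics on $M$. Suppose that $\hat h$ has injectivity radius at least $1/C_0$, that $\gamma\ge\hat h/C_0$, and that $\|\nabla^i\mathrm{Rm}(\hat h)\|+\|\nabla^i\gamma\|\le C_i$ for all $i\ge0$. Then there is a smooth map $z:M\to\mathbb R^N$ with $g_z=\gamma$ and $\|z\|+\|\nabla z\|+\|\nabla^2z\|\le C$. Norms and derivatives refer to $\hat h$, and $N,C$ depend only on $n$ and the $C_i$.*

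**Proof:** First let $\gamma$ be a smooth metric on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ with $\gamma\ge cI$ and $\|\gamma\|_{C^4}\le C$.

We use Günther's perturbation theorem [Gün89], in the form of [Pet26, Lemma 5.2]. It provides a metric $g_0$ on $\mathbb T^n$ such that every smooth metric in a fixed $C^3$ neighborhood of $g_0$ is induced by a smooth map into $\mathbb R^{n(n+1)}$ of uniformly bounded $C^2$ norm. After scaling, we may assume $g_0\le cI/2$.

The matrices $\gamma-g_0$ lie in a fixed compact set of positive definite matrices. Near any positive definite matrix, all matrices can be written as combinations of finitely many $\xi\xi^{\mathsf T}$, $\xi\in\mathbb Z^n$, with smooth positive coefficients. A partition of unity by squares on the compact set therefore gives
$$\gamma-g_0=\sum_if_i^2\,\xi_i\xi_i^{\mathsf T},$$
with a fixed finite set of vectors $\xi_i\in\mathbb Z^n$ and smooth functions $f_i$ satisfying $\|f_i\|_{C^4}\le C$.

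For $\omega\in2\pi\mathbb N$, the spirals $\omega^{-1}f_i(x)\big(\cos(\omega\xi_i\cdot x),\sin(\omega\xi_i\cdot x)\big)$ together induce $\gamma-g_0+\omega^{-2}\sum_ig_{f_i}$. For a fixed large $\omega$, the perturbation theorem realizes $g_0-\omega^{-2}\sum_ig_{f_i}$. Concatenating these maps realizes $\gamma$, with bounded $C^2$ norm and in a bounded dimension $N_0$.

Now consider $M$. On balls of a small fixed radius, normal coordinates of $\hat h$ have uniformly bounded metric coefficients and transition maps, with all their derivatives [Eic91]. Choose functions $\chi_i$ supported in concentric balls of half that radius, with $\sum\chi_i^2=1$ and uniformly bounded derivatives. By packing, we can arrange that they fall into a bounded number of classes, with disjoint supports within each class.

For a small fixed $\kappa>0$, the tensor $\gamma'=\gamma-\kappa^2\sum_ig_{\chi_i}$ satisfies $\gamma'\ge\gamma/2$. In the $i$th chart, use a cutoff to extend $\gamma'$ from a neighborhood of the support of $\chi_i$ to a metric on $\mathbb T^n$, and realize it as above. Then wind each of the $N_0$ coordinates isometrically around a circle of radius $\kappa/\sqrt{N_0}$.

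This gives a map $u_i$ of bounded $C^2$ norm with $g_{u_i}=\gamma'$ and $\|u_i\|=\kappa$ near the support of $\chi_i$. Since $\|u_i\|$ is constant, $\chi_iu_i$ induces $\chi_i^2\gamma'+\kappa^2g_{\chi_i}$. Add these maps within each class and concatenate the classes. The resulting map induces $\gamma$ and satisfies the bounds. ∎

We now prove Lemma 13. By [Shi89], the Ricci flow $\partial_th_t=-2\,\mathrm{Ric}(h_t)$ with $h_0=h$ exists on an interval $[0,t_0]$, where $t_0=t_0(n,\Lambda)\le1$, and satisfies
$$\|\nabla^i\mathrm{Rm}(h_t)\|\le C_i\,t^{-i/2}\qquad(i\ge0).$$
So the $h_t$ are uniformly equivalent to $h$, and $\|h_t-h\|\le Ct$. The time derivative of the connection is linear in $\nabla\mathrm{Ric}$ and has norm at most $Ct^{-1/2}$. Hence the connections of $h_t$ and $h$ differ by at most $C$.

Choose $\kappa=\kappa(n,\Lambda)>0$ such that $\kappa h_t+2\,\mathrm{Ric}(h_t)\ge h_t$. Then the metrics $q_t=e^{-\kappa t}h_t$ decrease in $t$. Put $t_j=4^{-j}t_0$ and
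$$\gamma_0=t_0^{-2}q_{t_0},\qquad\gamma_j=t_j^{-2}\,(q_{t_j}-q_{t_{j-1}})\quad(1\le j\le J).$$

We claim that Lemma 14 applies to $\gamma_j$ and $\hat h_j=t_j^{-1}h_{t_j}$, with constants independent of $j$. All covariant derivatives of the curvature of $\hat h_j$ are bounded. Its unit balls have volume bounded below, so its injectivity radius is bounded below [CGT82]. The metric $\gamma_0$ is a fixed multiple of $\hat h_0$, which settles the case $j=0$.

For $j\ge1$, consider the rescaled Ricci flow $H_t=t_j^{-1}h_{t_jt}$ for $1\le t\le4$. It starts at $\hat h_j$ and satisfies $\|\nabla^i\mathrm{Rm}(H_t)\|\le C_it_j$. Integrating $-\partial_tq_t$ gives
$$\gamma_j=\int_1^4e^{-\kappa t_jt}\big(\kappa H_t+2t_j^{-1}\mathrm{Ric}(H_t)\big)\,dt.$$
The integrand is uniformly equivalent to $H_t$, and its $H_t$-covariant derivatives of each order are uniformly bounded. The difference of the connections of $H_t$ and $H_1$ also has bounded derivatives of each order, as follows by integrating its evolution equation and inducting on the order. This proves the claim.

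Let $z_j$ be the map given by Lemma 14 for $\gamma_j$, and set
$$\Psi=(t_0z_0,\ t_1z_1,\ \dots,\ t_Jz_J).$$
The target dimension is at most $CJ$. The induced metrics telescope:
$$g_\Psi=\sum_jt_j^2\gamma_j=q_{t_J}=h+O(4^{-J}).$$

An $h$-unit vector has $\hat h_j$-length at most $Ct_j^{-1/2}$. The connection of $\hat h_j$ is that of $h_{t_j}$, which differs from the connection of $h$ by at most $C$. So, with respect to $h$,
$$\|t_jz_j\|\le Ct_j,\qquad\|\nabla(t_jz_j)\|\le Ct_j^{1/2},\qquad\|\nabla^2(t_jz_j)\|\le C.$$
The $J+1$ blocks occupy orthogonal coordinates. Summing squares gives $\|\Psi\|+\|\nabla\Psi\|\le C$ and $\|\nabla^2\Psi\|\le C\sqrt J$. ∎
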